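# A Direct Proof of the Error Bound for Region-Dividing Sum-of-Squares Approximations to Robust Semidefinite Programs with Functional Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jennawasin and Oishi (17th IFAC World Congress, 2008) approximate a robust semidefinite program with a functional variable by dividing the parameter box and imposing a fixed-degree sum-of-squares constraint on each piece. They assume polynomial parameter dependence, strict feasibility, a boundedness condition, and that constant functions are admissible. They show that the error in the optimal value is then at most proportional to the maximum radius of the division, for all sufficiently fine divisions. This paper gives a short, self-contained proof of that theorem under the same assumptions and for the same monomial bases. The functional variable is frozen at the center of each subregion, and the certificate is obtained by completing a square for each term of a Taylor expansion. No matrix dilation, auxiliary program or earlier error bound is used.

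## 1. INTRODUCTION

Many questions on uncertain linear systems lead to a linear matrix inequality (LMI) that must hold for every value of a parameter. When the Lyapunov matrix may depend on that parameter, one of the unknowns is a function. The result is a robust semidefinite program (robust SDP) with a functional variable:

$$
\text{minimize } c^{\mathrm T}x\quad\text{subject to}\quad \mathcal F(x,\phi(\theta),\theta)\succeq O,\quad\forall\theta\in\Theta. \tag{1}
$$

Here $\Theta\subset\mathbb R^p$ is a compact $p$-dimensional interval. The unknowns are $x\in\mathbb R^n$ and a piecewise continuous function $\phi:\Theta\to\mathbb R^{n_\phi}$. The symmetric $m\times m$ matrix $\mathcal F(x,a,\theta)$ is affine in $(x,a)$ and polynomial in $\theta$. We write $v_{\rm opt}$ for the infimum in (1).

Sum-of-squares (SOS) relaxations of robust SDPs are usually tightened by raising their degree [4]. Oishi [3] treated (1) by dividing $\Theta$ instead, and bounded the error of a matrix-dilation relaxation in terms of the resolution of the division. Jennawasin and Oishi obtained such a bound for SOS relaxations, first without a functional variable [2] and then for (1) [1, Theorem 2]. The last result is the subject of this paper.

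The only earlier proof of it known to us is the one in [1], which is indirect. It dilates the constraint by means of an affine orthogonal complement of a monomial matrix, and builds an auxiliary SDP with $2p+1$ LMIs per subregion. The error of this SDP is bounded by combining two earlier theorems on matrix dilation [1, Proposition 4]. Two lemmas from [2] then convert its feasible points into SOS certificates [1, Lemma 5].

We replace all of these steps by one observation. If the constant Taylor coefficient of a polynomial matrix dominates the other terms on a box, then the matrix is positive semidefinite there by the triangle inequality, and *this use of the triangle inequality has an SOS certificate of the permitted degree*. On a box of small radius $r$, the other terms have size $O(r)$. It therefore suffices to move a nearly optimal solution a distance $O(r)$ toward a strictly feasible one.

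The ingredients are not new. The identities (6) and (7) below are standard for scalar polynomials. They appear, for example, in the proof of [5, Lemma 2], which credits earlier sources, and the telescoping in (6) also appears in [6, Theorem 3.8]. Our Lemma 3 is a rescaled matrix version of that argument. Ahmadi, Dash, Hua and Stellato [7, Section 3] use a related strategy for scalar forms, combining fixed-degree local certificates over a cover of the sphere by caps. The piecewise approximation of $\phi$ goes back to Oishi [3], and mixing with a strictly feasible point is a standard device of convex optimization. Our contribution is to show that these elementary tools give the whole theorem. None of the cited results is invoked in the proof.

Section 2 fixes the notation for SOS matrices. Section 3 states and proves the error bound. Section 4 works out an example in which the linear order is attained, and Section 5 contains closing remarks.

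## 2. SUM-OF-SQUARES MATRICES ON AN INTERVAL

We use the Euclidean norm for vectors and the spectral norm for matrices, and $I$ is the $m\times m$ identity. For $\alpha\in\mathbb Z_+^p$, put $\theta^\alpha=\theta_1^{\alpha_1}\cdots\theta_p^{\alpha_p}$ and $|\alpha|=\alpha_1+\dots+\alpha_p$.

**Definition 1.** Let $E\subset\mathbb Z_+^p$ be finite. An $m\times m$ polynomial matrix $S$ is an *SOS with respect to $E$* if $S=T^{\mathrm T}T$ for some polynomial matrix $T$ whose entries lie in the span of $\{\theta^\alpha:\alpha\in E\}$.

Equivalently, $S=(z_E\otimes I)^{\mathrm T}Z(z_E\otimes I)$ with a *Gram matrix* $Z\succeq O$, where $z_E$ is the vector of these monomials. Such matrices form a convex cone, since two factors $T$ can be stacked. The cone grows with $E$.

For nonnegative integers $d_1,\dots,d_p$, put

$$
D=\{\alpha\in\mathbb Z_+^p:\alpha_i\le d_i\ \ \forall i\},\qquad D^+=\{\alpha\in\mathbb Z_+^p:\alpha_i\le d_i+1\ \ \forall i\}.
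$$

Consider an interval $B=\prod_{i=1}^p[\underline\theta_i,\overline\theta_i]$ with center $\xi$ and half-widths $r_i=(\overline\theta_i-\underline\theta_i)/2$. Its *radius* is $\operatorname{rad}B=\max_i r_i$. The polynomials

$$
g_i(\theta)=(\theta_i-\underline\theta_i)(\overline\theta_i-\theta_i)=r_i^2-(\theta_i-\xi_i)^2
$$

are nonnegative on $B$. Let $\mathcal Q(B)$ be the convex cone of all matrices

$$
S_0+\sum_{i=1}^p g_iS_i, \tag{2}
$$

where $S_0$ is an SOS with respect to $D^+$ and $S_1,\dots,S_p$ are SOS with respect to $D$. These are the monomial bases prescribed in [1, Theorem 2]. Every member of $\mathcal Q(B)$ is positive semidefinite on $B$, and every constant positive semidefinite matrix belongs to $\mathcal Q(B)$.

## 3. THE ERROR BOUND AND ITS PROOF

### 3.1 The approximate problem

We recall the construction of [1]. Fix a finite set $V\subset\mathbb Z_+^p$. For coefficients $u=(u_\alpha)_{\alpha\in V}$ with $u_\alpha\in\mathbb R^{n_\phi}$, put

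$$
\phi_u(\theta)=\sum_{\alpha\in V}u_\alpha\theta^\alpha,\qquad F(x,u,\theta)=\mathcal F(x,\phi_u(\theta),\theta).
$$

From now on, $d_i$ is the degree of $F$ in $\theta_i$.

A *division* $\Delta=\{\Theta^{[j]}\}_{j=1}^J$ is a family of closed $p$-dimensional intervals, called *subregions*, with disjoint interiors and union $\Theta$. Its *maximum radius* is $\overline{\operatorname{rad}}\,\Delta=\max_j\operatorname{rad}\Theta^{[j]}$. The approximate problem is

$$
P(\Delta):\quad\text{minimize } c^{\mathrm T}x\quad\text{subject to}\quad F(x,u^{[j]},\cdot)\in\mathcal Q(\Theta^{[j]}),\quad j=1,\dots,J.
$$

This is an SDP in $x$, the coefficients $u^{[j]}$, and the Gram matrices $Z_0^{[j]},\dots,Z_p^{[j]}$ of the representations (2). Only $x$ is shared between subregions.

A feasible point of $P(\Delta)$ gives a feasible point of (1) with the same $x$: put $\phi(\theta)=\phi_{u^{[j]}}(\theta)$, where $j$ is the first index with $\theta\in\Theta^{[j]}$. Hence

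$$
v_{\rm opt}\le\inf P(\Delta). \tag{3}
$$

### 3.2 Statement of the bound

The hypotheses are those of [1].

**Assumption 1.**

(a) Some pair $(x^0,\phi^0)$ satisfies $\mathcal F(x^0,\phi^0(\theta),\theta)\succ O$ for all $\theta\in\Theta$.

(b) There are $\bar\epsilon,\bar x,\bar\phi>0$ with the following property. Whenever $0\le\epsilon\le\bar\epsilon$, $v\in\mathbb R$, and the set

$$
\{(x,\phi):c^{\mathrm T}x\le v,\ \ \mathcal F(x,\phi(\theta),\theta)\succeq\epsilon I\ \ \forall\theta\in\Theta\}
$$

is nonempty, it contains a pair with $\|x\|\le\bar x$ and $\|\phi(\theta)\|\le\bar\phi$ for all $\theta\in\Theta$.

(c) $0\in V$.

**Theorem 1** ([1, Theorem 2]). *Under Assumption 1, there are positive numbers $C$ and $C_1$, independent of $\Delta$, such that every division with $\overline{\operatorname{rad}}\,\Delta\le C_1$ satisfies*

$$
|\inf P(\Delta)-v_{\rm opt}|\le C\,\overline{\operatorname{rad}}\,\Delta. \tag{4}
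$$

The proof below needs (b) only for $\epsilon=0$. It does not require $\phi^0$ to be bounded, or the inequality in (a) to be uniform in $\theta$.

Because the proof treats each subregion separately, it also gives the refinement used in [1] for adaptive division. Suppose that $P(\Delta)$ has a minimizer, and fix one. Call $\Theta^{[j]}$ *active* if one of $Z_0^{[j]},\dots,Z_p^{[j]}$ is singular. Let $\text{a-rad}\,\Delta$ be the largest radius of an active subregion, or zero if there is none.

**Corollary 2** ([1, Theorem 3]). *Under Assumption 1, if $P(\Delta)$ has a minimizer with $\text{a-rad}\,\Delta\le C_1$, then $|\inf P(\Delta)-v_{\rm opt}|\le C\,\text{a-rad}\,\Delta$. Here $C$ and $C_1$ are the constants constructed for Theorem 1.*

### 3.3 A proof of the main theorem

One lemma is needed. It is the SOS form of the triangle inequality.

**Lemma 3.** *Let $r>0$, and let $B$ be an interval with center $\xi$ and $\operatorname{rad}B\le r$. If symmetric matrices $A_\alpha$ $(\alpha\in D)$ satisfy*

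$$
A_0\succeq\sum_{\alpha\ne0}r^{|\alpha|}\|A_\alpha\|\,I, \tag{5}
$$

*then $\sum_{\alpha\in D}A_\alpha(\theta-\xi)^\alpha\in\mathcal Q(B)$.*

**Proof.** Put $t=(\theta-\xi)/r$. For $\beta\in D$, the polynomial $t^\beta$ involves only monomials in $\theta$ with exponents in $D$. Since $r^2(1-t_i^2)=(r^2-r_i^2)+g_i$ and $r_i\le r$, it follows that $t^{2\beta}(1-t_i^2)I\in\mathcal Q(B)$. Starting from $1-t^0=0$, induction with

$$
1-t^{2\beta}t_i^2=(1-t^{2\beta})+t^{2\beta}(1-t_i^2) \tag{6}
$$

gives $(1-t^{2\alpha})I\in\mathcal Q(B)$ for every $\alpha\in D$.

Now let $A$ be symmetric with $\|A\|\le1$, and let $\alpha\in D$. All three terms on the right of

$$
2(I+At^\alpha)=(A+t^\alpha I)^2+(I-A^2)+(1-t^{2\alpha})I \tag{7}
$$

belong to $\mathcal Q(B)$. By scaling, $\|A_\alpha\|I+A_\alpha t^\alpha\in\mathcal Q(B)$. Finally,

$$
\sum_{\alpha\in D}A_\alpha(\theta-\xi)^\alpha=\Big(A_0-\sum_{\alpha\ne0}r^{|\alpha|}\|A_\alpha\|I\Big)+\sum_{\alpha\ne0}r^{|\alpha|}\big(\|A_\alpha\|I+A_\alpha t^\alpha\big),
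$$

and the first bracket is a constant positive semidefinite matrix by (5). □

**Proof of Theorem 1.** *Choice of the constants.* For $k=1,2,\dots$, let

$$
U_k=\{\theta\in\mathbb R^p:\ \mathcal F(x^0,a,\theta)\succ I/k\ \text{ for some } a\text{ with }\|a\|\le k\}.
$$

These sets are open and increasing, and they cover $\Theta$ by (a). By compactness, we can fix $k\ge\max\{\|x^0\|,\bar x,\bar\phi\}$ with $\Theta\subset U_k$.

By (c), every constant function has the form $\phi_u$. Thus $\mathcal F$ has degree at most $d_i$ in $\theta_i$, and its Taylor expansion at a point $\xi$ reads

$$
\mathcal F(x,a,\theta)=\sum_{\alpha\in D}A_\alpha(x,a,\xi)(\theta-\xi)^\alpha,\qquad A_0(x,a,\xi)=\mathcal F(x,a,\xi).
$$

The coefficients are polynomial in $(x,a,\xi)$, so there is $L\ge1$ such that

$$
\sum_{\alpha\ne0}\|A_\alpha(x,a,\xi)\|\le L\quad\text{whenever }\|x\|\le k,\ \|a\|\le k,\ \xi\in\Theta. \tag{8}
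$$

Put $C_1=1/(kL)$, and take any positive $C\ge2k^2L\|c\|$.

*Construction of a feasible point.* Let $0<r\le C_1$ and $\lambda=kLr$, so that $r\le\lambda\le1$. By (a), $v_{\rm opt}<\infty$. For any real $v>v_{\rm opt}$, condition (b) with $\epsilon=0$ gives a feasible pair $(x,\phi)$ of (1) with $c^{\mathrm T}x\le v$, $\|x\|\le k$, and $\|\phi(\theta)\|\le k$ on $\Theta$. In particular, every such $v$ is at least $-k\|c\|$, so $v_{\rm opt}$ is finite. The vector $\hat x=(1-\lambda)x+\lambda x^0$ satisfies

$$
c^{\mathrm T}\hat x\le v+2k\|c\|\lambda\le v+Cr. \tag{9}
$$

Let $B\subset\Theta$ be any interval with $\operatorname{rad}B\le r$, and let $\xi$ be its center. Since $\xi\in U_k$, there is $a^0$ with $\|a^0\|\le k$ and $\mathcal F(x^0,a^0,\xi)\succ I/k$. Put $\hat a=(1-\lambda)\phi(\xi)+\lambda a^0$. Then $\|\hat x\|\le k$, $\|\hat a\|\le k$, and

$$
\begin{aligned}
A_0(\hat x,\hat a,\xi)&=(1-\lambda)\mathcal F(x,\phi(\xi),\xi)+\lambda\mathcal F(x^0,a^0,\xi)\\
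&\succeq\frac{\lambda}{k}I=LrI\succeq\sum_{\alpha\ne0}r^{|\alpha|}\|A_\alpha(\hat x,\hat a,\xi)\|\,I.
\end{aligned}
$$

The last step uses (8) and $r\le1$. Lemma 3 now gives

$$
\mathcal F(\hat x,\hat a,\cdot)\in\mathcal Q(B). \tag{10}
$$

Take $r=\overline{\operatorname{rad}}\,\Delta$ and apply (10) to each subregion. The vector $\hat x$ does not depend on the subregion, and each constant $\hat a$ is an admissible $\phi_{u^{[j]}}$ by (c). Thus $\hat x$ is feasible for $P(\Delta)$, and (9) gives $\inf P(\Delta)\le v+Cr$. Letting $v\downarrow v_{\rm opt}$ and using (3), we obtain (4). □

**Proof of Corollary 2.** Let $x^*$ be the $x$-component of the minimizer. Take $v>v_{\rm opt}$ and $r\in(0,C_1]$ with $r\ge\text{a-rad}\,\Delta$, and construct $\hat x$ as above. We claim that $x_\tau=(1-\tau)x^*+\tau\hat x$ is feasible for $P(\Delta)$ when $\tau>0$ is small.

On an active subregion, this follows from (10) and convexity. On an inactive one, keep $u^{[j]}$ and $Z_1^{[j]},\dots,Z_p^{[j]}$ fixed. Replacing $x^*$ by $x_\tau$ changes $F$ by $\tau$ times a fixed symmetric polynomial matrix with exponents in $D$. That matrix equals $(z_{D^+}\otimes I)^{\mathrm T}W(z_{D^+}\otimes I)$ for a symmetric $W$ supported on the block row and column of the monomial $1$. Since $Z_0^{[j]}\succ O$, we have $Z_0^{[j]}+\tau W\succeq O$ for small $\tau$. As there are finitely many subregions, the claim follows.

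Optimality of $x^*$ now gives $c^{\mathrm T}x^*\le c^{\mathrm T}\hat x\le v+Cr$. Take the infimum over $v$ and $r$, and use (3). □

**Remark.** Theorem 1 remains true, with the same constants, if all of $S_0,\dots,S_p$ are restricted to the smaller exponent set $D'=\{\alpha\in\mathbb Z_+^p:\alpha_i\le\lceil d_i/2\rceil\ \forall i\}$. To see this, write $\alpha\in D$ as $\beta+\gamma$ with $\beta,\gamma\in D'$, run the induction (6) within $D'$, and replace (7) by

$$
2(I+At^\alpha)=(t^\beta I+t^\gamma A)^2+t^{2\gamma}(I-A^2)+(1-t^{2\beta})I+(1-t^{2\gamma})I.
$$

## 4. EXAMPLE

The following example displays the certificate and shows that the order in (4) cannot be improved under Assumption 1. Let $\Theta=[0,1]$ and $V=\{0\}$, and minimize the scalar $x$ with

$$
\mathcal F(x,a,\theta)=\begin{bmatrix}x+\theta-a&0\\0&x-\theta+a\end{bmatrix}.
$$

The constraint says $|\phi(\theta)-\theta|\le x$, so $v_{\rm opt}=0$. Condition (a) holds with $x^0=1$ and $\phi^0(\theta)=\theta$. The set in (b) is nonempty only if $v\ge\epsilon$, and it then contains the pair $x=\epsilon$, $\phi(\theta)=\theta$. Hence Assumption 1 holds with $\bar\epsilon=\bar x=\bar\phi=1$.

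Let $r=\overline{\operatorname{rad}}\,\Delta$. On a subregion with center $\xi$ and radius $\rho$, a constant $\phi$ forces $x\ge\rho$, so $\inf P(\Delta)\ge r$. Conversely, take $x=r$ and $a=\xi$, and write $s=\theta-\xi$. The diagonal entries of $\mathcal F$ are then

$$
r\pm s=\frac{(r\pm s)^2+(r^2-\rho^2)}{2r}+\frac{1}{2r}(\rho^2-s^2).
$$

This is the representation (2) produced by Lemma 3. Therefore $\inf P(\Delta)-v_{\rm opt}=\overline{\operatorname{rad}}\,\Delta$ for every division.

## 5. CONCLUSION

Under its original assumptions, the error bound of Jennawasin and Oishi follows from compactness, one convex combination, and the identities (6) and (7). The argument also gives their bound for active subregions, and it shows that monomial bases of about half the degree suffice for the main bound. The comparison between SOS and matrix-dilation relaxations in [1], [2] is of independent interest and is not reproved here, since the error bound does not depend on it.
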